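\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[Controlling a sandwich beam faster than its waves]{Controlling the Rao--Nakra Sandwich Beam Faster than Its Waves: Approximate Controllability for Unequal Speeds, Sharp Times, and Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the three-layer Rao--Nakra sandwich beam with constant coefficients, no rotary inertia, and three tip masses at one end. Two of its three equations are wave equations, with round-trip times $T_1\le T_2$. We prove that, with a force on each tip mass, the beam is approximately controllable in every time $T>0$ if and only if $T_1\ne T_2$. For $T_1<T_2$ we also find the cost. If $T<T_2$ and $\delta$ is small, the logarithm of the cost of bringing the unit ball of the domain of the generator within $\delta$ of rest is comparable to $(T_2-T)\,\delta^{-1}\log(1/\delta)$. Null controllability of this domain thus fails for $T<T_2$, and it holds for $T>T_2$. Still for $T_1<T_2$, the minimal time of approximate controllability is $T_1$ for any two of the forces and $T_1+T_2$ for one force, modulo the eigenmodes that these forces do not excite. For almost all tip masses, such modes are at most the rigid translations. The proofs rest on the fact that the dispersion relation has Galois group $S_4$.
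\end{abstract}

\maketitle

\section{Introduction}

\subsection{Model formulation and control problems}
A sandwich beam is made of two stiff faces glued to a soft core. In the model of Rao and Nakra \cite{RN}, the faces carry longitudinal waves, the whole structure bends, and the shear of the core ties these motions together. We consider the version with dynamic boundary conditions proposed by Bautista, Capistrano-Filho, Chentouf, Sierra Fonseca and L\'imaco \cite{B}:
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
m_1u_{tt}-e_1u_{xx}-k\gamma=0,& x\in(0,L),\\
m_2v_{tt}-e_2v_{xx}+k\gamma=0,& x\in(0,L),\\
m_3w_{tt}+e_3w_{xxxx}-\alpha k\gamma_x=0,& x\in(0,L),\\
u=v=w_x=w_{xxx}=0,& x=0,\\
\mu_1u_{tt}+e_1u_x=f_1,\quad \mu_2v_{tt}+e_2v_x=f_2,& x=L,\\
\mu_3w_{tt}-e_3w_{xxx}+\alpha k\gamma=f_3,\quad w_{xx}=0,& x=L.
\end{array}\right.
\end{equation}
Here $u,v$ are the longitudinal displacements of the faces, $w$ is the deflection, and $\gamma=-u+v+\alpha w_x$ is the shear. All constants are positive. The $\mu_i$ are tip masses and the $f_i(t)$ are the controls.

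In \cite{B} one has $(\mu_1,\mu_2,\mu_3)=(e_1,e_2,\alpha k)$, after rescaling the controls. That paper also lists $w_{xxx}(L,t)=0$, which makes five conditions at $x=L$, one too many. The boundary conditions in \eqref{sys} are those produced by its variational formulation \cite[Lemma 4.1]{B}. We keep the rigid translations $w=\text{const}$, which are removed there.

The wave speeds and the round-trip times of the faces are
\[
c_j=\sqrt{e_j/m_j},\qquad T_j=2L/c_j,\qquad j=1,2.
\]
The substitution $(u,v)\mapsto(-v,-u)$ exchanges the faces, so we assume $T_1\le T_2$. Theorem 1.2 of \cite{B} asserts null controllability in every time $T>0$, although the faces carry waves of finite speed. The conclusion of \cite{B} asks whether two controls or fewer can suffice. This suggests three questions.

\smallskip
\noindent\textbf{Problem $P_1$:} Can \eqref{sys} be controlled, in any sense, before its waves have crossed the beam?

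\smallskip
\noindent\textbf{Problem $P_2$:} If so, how large must the controls be?

\smallskip
\noindent\textbf{Problem $P_3$:} What can be done with two forces or with one, and in what time?

\subsection{Background and state of the art}
The known boundary controllability theorems for Rao--Nakra beams give the slowest wave time for a round trip. Hansen and Rajaram \cite{HR1} treated three layers by the moment method, and Rajaram \cite{Ra} used multipliers. \"Ozer and Hansen \cite{OH} proved exact controllability for any number of layers, with rotary inertia and one control per equation, beyond the longest round-trip time. In \cite{HR2}, one scalar function drives all the layers in a time related to the sum of their round-trip times.

Related models show the same threshold. For two strings joined by point connectors, Ammari and Sini \cite{AS} proved that two forces give exact controllability precisely from the longest round-trip time on. For first-order hyperbolic systems, the minimal time of exact controllability is insensitive to zero-order couplings, under a mild condition on the speeds \cite{HO}. For a wave--heat cascade, even approximate controllability fails below the round-trip time \cite{LPT}. The boundary control of waves with two velocities was studied in \cite{BBI}. We know of no earlier proof of controllability for a Rao--Nakra beam below its longest round-trip time.

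The study of the cost of approximate control for waves goes back to Lebeau \cite{Le} and Robbiano \cite{Ro}. For the scalar wave equation without a geometric control condition, the optimal general bound is $\exp(C/\delta)$ \cite{LL}. The law obtained below contains an additional logarithm, which cannot be removed.

Our starting idea comes from John \cite{J}, who used the irreducibility of a non-hyperbolic symbol to rule out solutions with compactly supported Cauchy data. In \eqref{sys} only part of the boundary data is observed, and we need a higher transitivity of the Galois group in place of irreducibility. Identity \eqref{GR} below is a global relation in the sense of Fokas \cite{F}. The lower bounds on the times use Birkhoff's factorization theorem \cite{Bi}.

\subsection{Main results and paper's outline}
Write $q=(u,v,w)$ and
\[
\cV=\{q\in H^1\times H^1\times H^2:\ u(0)=v(0)=w_x(0)=0\},\qquad \cW=[L^2(0,L)]^3\times\C^3 .
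\]
We embed $\cV$ in $\cW$ by $q\mapsto(q,q(L))$ and use the bilinear forms
\begin{gather*}
\big((q,y),(q',y')\big)=\sum_{i=1}^3\Big(m_i\int_0^Lq_iq_i'\,dx+\mu_iy_iy_i'\Big),\\
\mathfrak a(q,q')=\int_0^L\big(e_1u_xu_x'+e_2v_xv_x'+e_3w_{xx}w_{xx}'+k\gamma\gamma'\big)\,dx .
\end{gather*}
With a complex conjugation, the first is the inner product of $\cW$, and the second defines a self-adjoint operator $A\ge0$ in $\cW$ with compact resolvent. Its kernel is spanned by $(0,0,1)$. For $r\in\R$, set
\[
\cH_r=D\big((1+A)^{(r+1)/2}\big)\times D\big((1+A)^{r/2}\big),
\]
with the natural norm $\|\cdot\|_r$. The state $U=(q,q_t)$ lives in the energy space $\cH_0=\cV\times\cW$, and $\cH_1$ is the domain of the generator. Since the coefficients are real, real data can be steered by real controls.

For a nonempty set $I\subset\{1,2,3\}$, let $\mathcal R_I(T)\subset\cH_0$ be the set of states reached from rest at time $T$ with $f_i\in L^2(0,T)$ for $i\in I$ and $f_i=0$ otherwise. Approximate controllability means that $\mathcal R_I(T)$ is dense. The first result answers Problem $P_1$. It holds for every length, every shear modulus and all tip masses.

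\begin{theorem}\label{main1}
With three controls, system \eqref{sys} is approximately controllable in $\cH_0$ in every time $T>0$ if and only if $c_1\neq c_2$. If $c_1=c_2$, approximate controllability fails for every $T<T_2$.
\end{theorem}

For three controls and $\delta\ge0$, define the cost
\[
K_T(\delta)=\sup_{\|U(0)\|_1\le1}\ \inf\big\{\|f\|_{L^2(0,T)}:\ \|U(T)\|_0\le\delta\big\}.
\]
The second result answers Problem $P_2$.

\begin{theorem}\label{main2}
Assume $c_1\ne c_2$.
\begin{enumerate}
\item[(i)] There are constants $0<c<C$, depending only on the coefficients and on $L$, with the following property. For each $T\in(0,T_2)$ there is $\delta_T>0$ such that
\[
c\,\frac{T_2-T}{\delta}\log\frac1\delta\ \le\ \log K_T(\delta)\ \le\ C\,\frac{T_2-T}{\delta}\log\frac1\delta,\qquad 0<\delta<\delta_T .
\]
\item[(ii)] If $T>T_2$, then $K_T(0)<\infty$.
\end{enumerate}
\end{theorem}

By the closed graph theorem, null controllability of all data in $\cH_1$ would imply $K_T(0)<\infty$. Thus, for system \eqref{sys}, the assertion of \cite[Theorem 1.2]{B} is false when $T<T_2$. For unequal speeds it becomes true if null controllability is replaced by approximate controllability.

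An eigenfunction $\phi$ of $A$ is called \emph{hidden from $I$} if $\phi_i(L)=0$ for all $i\in I$. Let $\cH^I$ consist of the states in $\cH_0$ whose two components are orthogonal to all such $\phi$. Then $\mathcal R_I(T)\subset\cH^I$ for every $T$. Put
\[
T_I^*=\begin{cases}0,&|I|=3,\\ T_1,&|I|=2,\\ T_1+T_2,&|I|=1.\end{cases}
\]
The third result answers Problem $P_3$ for approximate controllability.

\begin{theorem}\label{main3}
Assume $c_1\ne c_2$, and let $I\subset\{1,2,3\}$ be nonempty.
\begin{enumerate}
\item[(i)] If $T>T_I^*$, then $\mathcal R_I(T)$ is dense in $\cH^I$.
\item[(ii)] If $0<T<T_I^*$, the closure of $\mathcal R_I(T)$ has infinite codimension in $\cH^I$.
\item[(iii)] If $|I|=3$, no mode is hidden. For almost every $(\mu_1,\mu_2,\mu_3)$, the other constants being fixed, no mode is hidden when $3\in I$, and only the rigid translations are hidden when $3\notin I$.
\end{enumerate}
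\end{theorem}

With two forces, the time is therefore set by the \emph{faster} face, whichever two forces are used. The mechanism is as follows. At a high frequency the stationary system has two wave modes and two bending modes. Bending modes travel arbitrarily fast, so a short observation imposes an exact analytic identity on them. Continuation through the low frequencies exchanges bending modes with wave modes and carries the identity to all four. With $|I|$ observations, the identity involves $5-|I|$ modes, and we may take the fastest ones.

Section \ref{s2} sets up the duality and computes the Galois group. Section \ref{s3} proves Theorem \ref{main1} and parts (i) and (iii) of Theorem \ref{main3}. Section \ref{s4} proves part (ii), and Section \ref{s5} proves Theorem \ref{main2}. Section \ref{s6} lists what remains open.

\section{Well-posedness and the stationary problem}\label{s2}

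From now on $c_1\neq c_2$, unless stated otherwise. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Well-posedness and duality}
System \eqref{sys} reads $q_{tt}+Aq=(0,(f_i/\mu_i)_i)$. The control operator is bounded, so the problem is well posed in $\cH_0$. The free group acts on every $\cH_r$ with norm at most $C(1+|t|)$.

Let $(\phi_n)$ be a real orthonormal eigenbasis, with $A\phi_n=\omega_n^2\phi_n$. By the min--max principle, there are $O(R)$ frequencies $\omega_n\le R$. Also, $D(A)$ embeds continuously in $H^2\times H^2\times H^4$.

A \emph{free solution} is a solution $Z=(q,q_t)\in C(\R;\cH_{-1})$ with $f=0$. Its \emph{trace} $y(t)$ is the $\C^3$-component of $q(t)\in\cW$. Let $\mathcal N_I(T)$ be the space of free solutions with $y_I:=(y_i)_{i\in I}=0$ on $(0,T)$, and $\mathcal N_I$ the space of those with $y_I=0$ on $\R$. The pairing $\langle(q,p),(q',p')\rangle=(p,q')-(q,p')$ identifies $\cH_{-1-r}$ with the dual of $\cH_r$.

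\begin{lemma}\label{dual}
The annihilators of $\mathcal R_I(T)$ and $\cH^I$ are $\mathcal N_I(T)$ and $\mathcal N_I$, respectively. Moreover, $K_T(\delta)\le K$ if and only if every free solution satisfies
\begin{equation}\label{obs}
\|Z(0)\|_{-2}\le K\|y\|_{L^2(0,T)}+\delta\|Z(T)\|_{-1}.
\end{equation}
\end{lemma}
\begin{proof}
For a controlled solution $U$ and a free solution $Z$,
\[
\langle U(T),Z(T)\rangle-\langle U(0),Z(0)\rangle=\int_0^Tf\cdot y\,dt .
\]
This gives the first annihilator. It also gives \eqref{obs}, by separating the weakly compact convex set $\{U(T):\|f\|\le K\}$ from the ball of radius $\delta$. Finally, by uniqueness of almost periodic expansions, $y_I=0$ on $\R$ exactly when each nonzero spectral component of $q$ is hidden from $I$.
\end{proof}

\subsection{The global relation}
Replace $\partial_t^2$ by $\lambda\in\C$ in the first three lines of \eqref{sys}. The solutions $\Psi=(u,v,w)$ of the resulting ordinary differential system form a space $\mathcal S(\lambda)$ of dimension eight. Those satisfying the conditions at $x=0$ have $u,v$ odd and $w$ even, and form a subspace $\cE(\lambda)$. We identify $\cE(\lambda)$ with $\C^4$ through $(u_x,v_x,w,w_{xx})(0)$. In these coordinates $\Psi$ is an entire function of $\lambda$.

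Define, with all quantities evaluated at $x=L$,
\begin{gather*}
Y\Psi=(u,\ v,\ w,\ w_x),\\
N\Psi=\big(e_1u_x+\mu_1\lambda u,\ \ e_2v_x+\mu_2\lambda v,\ \ -e_3w_{xxx}+\alpha k\gamma+\mu_3\lambda w,\ \ e_3w_{xx}\big).
\end{gather*}
The eight forms $Y_l,N_l$ determine the Cauchy data at $L$, so they are coordinates on $\mathcal S(\lambda)$. The kernel of $N$ in $\cE(\lambda)$ is $\ker(A+\lambda)$. Hence $N_1,\dots,N_4$ is a basis of $\cE(\lambda)^*$ whenever $-\lambda$ is not an eigenvalue. Integration by parts gives
\begin{equation}\label{green}
\mathfrak a(q,\Psi)+\lambda(q,\Psi)=\sum_{l=1}^4Y_lq\,N_l\Psi,\qquad q\in\cV,\ \Psi\in\cE(\lambda).
\end{equation}

The form $[\Psi,\Psi']=\sum_l(Y_l\Psi\,N_l\Psi'-N_l\Psi\,Y_l\Psi')$ is symplectic on $\mathcal S(\lambda)$, and the masses cancel in it. By Lagrange's identity, its value is unchanged if the point $L$ is replaced by any $x$. By \eqref{green} it vanishes on $\cE(\lambda)$, which is therefore a Lagrangian subspace.

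We write $\lambda=s^2$. Take $q=\overline\Psi$ in \eqref{green}, multiply by $\bar s$ and take real parts. This yields
\begin{equation}\label{res}
\|\Psi\|_{\cV}\le C|s|\,|N\Psi|,\qquad \Psi\in\cE(s^2),\quad|\re s|\ge1 .
\end{equation}
For a free solution of finite energy, define $a_t(s)\in\cE(s^2)^*$ by $a_t(s)[\Psi]=(q_t(t)+sq(t),\Psi)$. Then \eqref{green} gives
\begin{equation}\label{GR}
\frac{d}{dt}\big(e^{-st}a_t(s)\big)=-e^{-st}\sum_{l=1}^4Y_lq(t)\,N_l .
\end{equation}

\subsection{The dispersion relation}
Put $D_1=m_1\lambda-e_1z$, $D_2=m_2\lambda-e_2z$, $D_3=m_3\lambda+e_3z^2$, and
\[
P(\lambda,z)=D_1D_2D_3+k(D_1+D_2)D_3-k\alpha^2zD_1D_2 .
\]
If $z=\kappa^2$ is a root of this quartic in $z$, substitution shows that
\begin{equation}\label{mode}
\Psi_z(x)=\Big(D_2D_3\frac{\sinh\kappa x}{\kappa},\ -D_1D_3\frac{\sinh\kappa x}{\kappa},\ \alpha D_1D_2\cosh\kappa x\Big)
\end{equation}
belongs to $\cE(\lambda)$. The right-hand side is entire in $(\lambda,z)$.

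Let $\beta=\sqrt{m_3/e_3}$. As $s\to\infty$, the rescaled polynomials $s^{-8}P(s^2,s^2\zeta)$ and $s^{-6}P(s^2,s\zeta)$ tend to
\[
e_3\zeta^2(m_1-e_1\zeta)(m_2-e_2\zeta)\quad\text{and}\quad m_1m_2(m_3+e_3\zeta^2).
\]
By the implicit function theorem, the four roots are meromorphic at $s=\infty$, with
\begin{equation}\label{roots}
z_j=s^2/c_j^2+O(1)\quad(j=1,2),\qquad z_{3},z_4=\pm i\beta s+O(1).
\end{equation}
The \emph{wave roots} $z_1,z_2$ are even in $s$. The \emph{bending roots} satisfy $z_3(-s)=z_4(s)$.

\begin{lemma}\label{galois}
The Galois group of $P(\lambda,\cdot)$ over $\C(\lambda)$ is $S_4$. Consequently, the Galois group of $P(s^2,\cdot)$ over $\C(s)$ contains $A_4$. It acts transitively on ordered pairs of distinct roots, and on sets of roots of any given size.
\end{lemma}
\begin{proof}
For $\lambda=-\omega^2$ with $\omega>0$,
\begin{equation}\label{herg}
\frac{P}{kD_1D_2D_3}=\frac1k-\sum_{j=1}^2\frac{1/e_j}{z+\omega^2/c_j^2}-\frac{\alpha^2}{2e_3}\Big(\frac1{z+\beta\omega}+\frac1{z-\beta\omega}\Big).
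\end{equation}
This function of $z$ has one zero between any two consecutive poles, and one to the right of $\beta\omega$. At most two of the four poles coincide, and their common value is then a further root of $P$. So $P$ has four simple real roots $\zeta_1<\zeta_2<\zeta_3<\zeta_4$ along the whole negative $\lambda$-axis. We use these labels.

By \eqref{roots}, $\zeta_1,\zeta_2$ are the wave roots for large $\omega$, and the monodromy around $\lambda=\infty$ is the transposition $(3\,4)$.

At $\lambda=0$ we have $P=e_1e_2e_3z^3(z-z_0)$, where $z_0=k(1/e_1+1/e_2+\alpha^2/e_3)$. As $s\to0$,
\begin{align*}
s^{-4}P(s^2,s^2\zeta)&\to km_3\big(m_1+m_2-(e_1+e_2)\zeta\big),\\
s^{-3}P(s^2,s\zeta)&\to-\zeta\big(k(e_1+e_2)m_3+e_1e_2e_3z_0\zeta^2\big).
\end{align*}
Hence, for small $\omega$ and some $\beta_0>0$,
\[
\zeta_1\sim-\beta_0\omega,\qquad \zeta_2\sim\frac{m_1+m_2}{e_1+e_2}\,\lambda,\qquad\zeta_3\sim\beta_0\omega,\qquad\zeta_4\to z_0 .
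\]
The monodromy around $\lambda=0$ is therefore $(1\,3)$.

The group thus contains the full stabilizer of $\zeta_2$, which is a maximal subgroup of $S_4$. If it were equal to this stabilizer, $\zeta_2$ would be a polynomial in $\lambda$. Its behaviour at $0$ and $\infty$ would force $(m_1+m_2)/(e_1+e_2)=m_j/e_j$ for some $j$. This means $c_1=c_2$, which is excluded. Finally, passing from $\C(\lambda)$ to $\C(s)$ replaces the group by a subgroup of index at most two.
\end{proof}

\begin{lemma}\label{positive}
For $\lambda=-\omega^2\le0$, let $z_*$ be the largest root and $\Psi_*=\Psi_{z_*}$. Then $N_4\Psi_*\ge c>0$, uniformly in $\omega$. No mode is hidden from $\{1,2,3\}$.
\end{lemma}
\begin{proof}
The root $z_*$ is continuous in $\omega\ge0$, equals $z_0$ at $\omega=0$, and exceeds $\beta\omega$ by \eqref{herg}. So $z_*\ge c$. Since $-D_j\ge e_jz_*$ for $j=1,2$,
\[
N_4\Psi_*=e_3\alpha z_*D_1D_2\cosh(L\sqrt{z_*})\ge c .
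\]
If $\phi\in\cE(\lambda)$ has $N\phi=0$ and $Y_1\phi=Y_2\phi=Y_3\phi=0$, then $0=[\phi,\Psi_*]=Y_4\phi\,N_4\Psi_*$. Thus $Y\phi=0$, and $\phi=0$.
\end{proof}

\subsection{High frequencies}
By Lemma \ref{galois}, $P(s^2,\cdot)$ is irreducible, so no $D_i$ vanishes identically at a root. Fix $R_0\ge1$ so large that the following holds for $|s|\ge R_0$. The $z_j$ are holomorphic, distinct and nonzero. No $D_i$ vanishes at them. The wave roots are negative on the imaginary axis and have odd holomorphic square roots $\kappa_j=s/c_j+O(1/s)$. We write $\kappa_3,\kappa_4=O(|s|^{1/2})$ for square roots of the bending roots.

For $|s|\geq R_0$, the modes $\Psi_j=\Psi_{z_j}$ are eigenvectors of $\partial_x^2$ with distinct eigenvalues. They therefore form a basis of $\cE(s^2)$. The change of basis from $\C^4$ and its inverse are meromorphic at infinity, hence polynomially bounded. With the convention $T_3=T_4=0$,
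\begin{equation}\label{growth}
\|\Psi_j\|_{C^3[0,L]}+|N\Psi_j|\le\exp\big(\tfrac12T_j|\re s|+C|s|^{1/2}\big).
\end{equation}

Let $\mathsf N(s)=(N_l\Psi_j)_{l,j}$. Let $\mathcal O$ be the ring of polynomials in $\cosh\kappa_lL$ and $\kappa_l^{-1}\sinh\kappa_lL$, $l=3,4$, whose coefficients are algebraic functions of $s$ holomorphic for $R_0\le|s|<\infty$. Its elements are $O(e^{C|s|^{1/2}})$.

\begin{lemma}\label{cont}
\begin{enumerate}
\item[(a)] Let $\Omega(s)$ be an entire family of alternating $p$-forms on $\cE(s^2)$. If $\Omega[(\Psi_j)_{j\in\Sigma}]\equiv0$ on $|s|\ge R_0$ for one set $\Sigma$ of $p$ indices, then $\Omega\equiv0$. In particular, no minor of $\mathsf N$ vanishes identically.
\item[(b)] Let $\vartheta\not\equiv0$ be odd, algebraic and meromorphic at infinity. If $a,b\in\mathcal O$ and $ae^{\vartheta}+be^{-\vartheta}\equiv0$, then $a\equiv b\equiv0$.
\end{enumerate}
\end{lemma}
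\begin{proof}
(a) By analytic continuation and Lemma \ref{galois}, $\Omega$ vanishes on every set of $p$ basis vectors. For the minors, take for $\Omega$ a wedge product of distinct forms $N_l$.

(b) Exponentials of algebraic functions whose pairwise differences are nonconstant are linearly independent over the algebraic functions. Indeed, differentiating a shortest relation would show that the exponential of a nonconstant algebraic function is algebraic. That is impossible, because of the essential singularity at a pole of the exponent.

Now expand $a$ and $b$ into exponentials in a sector. An exponent of $ae^\vartheta$ and one of $be^{-\vartheta}$ differ by $2\vartheta+L(n_3\kappa_3+n_4\kappa_4)$, with $n_3,n_4$ integers. This is nonconstant, since $\vartheta$ expands in odd powers of $s$, and $\kappa_3,\kappa_4$ in odd powers of $s^{1/2}$. So the two terms vanish separately.
\end{proof}

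\begin{lemma}\label{dualmodes}
For $|s|\ge R_0$ there are meromorphic families $Q_j(s)\in\mathcal S(s^2)$, $1\le j\le4$, with poles only where $-s^2$ is an eigenvalue, such that:
\begin{enumerate}
\item[(a)] $NQ_j=0$, and the data $(u,v,w_x,w_{xxx})(0)$ of $Q_j$ are holomorphic and polynomially bounded on $|s|\ge R_0$;
\item[(b)] the matrix $(Y_lQ_j)_{l,j}$ is the inverse transpose of $\mathsf N$;
\item[(c)] for $|\re s|\ge1$,
\[
\|Q_j\|_{C^4[0,L]}\le C|s|^C,\qquad |YQ_j|\le C|s|^Ce^{-T_j|\re s|/2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The derivative $\partial_x\Psi_j$ lies in $\mathcal S(s^2)$. By parity it is not in $\cE(s^2)$. For $j\ne j'$, the bracket $[\partial_x\Psi_j,\Psi_{j'}]$ evaluated at $x$ is both a constant and a combination of the nonconstant exponentials $e^{(\pm\kappa_j\pm\kappa_{j'})x}$. Hence it is zero. Since $\cE(s^2)$ is Lagrangian, it follows that $\nu_j=[\partial_x\Psi_j,\Psi_j]\neq0$. Evaluation at $x=0$ shows that $\nu_j$ is a polynomial in $(s,z_j)$.

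Let $Q_j$ be the unique element of $\nu_j^{-1}\partial_x\Psi_j+\cE(s^2)$ with $NQ_j=0$. Then (a) holds, and $\sum_lY_lQ_j\,N_l\Psi_{j'}=[Q_j,\Psi_{j'}]=\delta_{jj'}$, which is (b).

For (c), let $\kappa=\pm\kappa_j$ have $\re\kappa\ge0$. By \eqref{mode},
\[
\nu_j^{-1}(\partial_x\Psi_j-\kappa\Psi_j)=\nu_j^{-1}\big(D_2D_3,\,-D_1D_3,\,-\kappa\alpha D_1D_2\big)e^{-\kappa x}.
\]
The difference between this solution and $Q_j$ is an element $\Psi\in\cE(s^2)$ with $|N\Psi|\le C|s|^Ce^{-L\re\kappa}$. Apply \eqref{res} to $\Psi$, and use the differential equations to bound the higher derivatives.
\end{proof}

\section{Controllability results}\label{s3}

For $F\not\equiv0$ holomorphic on $|s|\ge R_0$, let $\mathfrak m_F(\rho)$ be the mean of $\log|F|$ over the circle $|s|=\rho$. By Jensen's formula, it is a finite convex function of $\log\rho$.

\begin{proposition}\label{uc}
If $T>T_I^*$, then $\mathcal N_I(T)=\mathcal N_I$.
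\end{proposition}
\begin{proof}
After mollifying in time, decreasing $T$ slightly and translating, we may assume that $Z$ has finite energy and that $y_I=0$ on $[-T/2,T/2]$. Let $J=\{1,2,3,4\}\setminus I$ and
\[
\Omega_t(s)=a_t(s)\wedge\bigwedge_{l\in J}N_l ,
\]
a form of degree $5-|I|$. The wedge product removes the unobserved traces from \eqref{GR}. Thus $\Omega_0=e^{-st}\Omega_t$ for $|t|\le T/2$.

Take $\Sigma=\{3,4\}$, $\{1,3,4\}$ or $\{1,2,3,4\}$ according as $|I|=3$, $2$ or $1$. Then $\sum_{j\in\Sigma}T_j=T^*_I$. Put $F=\Omega_0[(\Psi_j)_{j\in\Sigma}]$. Choosing $t=\pm T/2$ with the sign of $\re s$, we obtain from \eqref{growth}
\[
|F(s)|\le\exp\big(-\tfrac12(T-T^*_I)|\re s|+C|s|^{1/2}\big),\qquad|s|\ge R_0 .
\]
If $F\not\equiv0$, then $\mathfrak m_F(\rho)\le-c\rho$ for large $\rho$, which contradicts convexity in $\log\rho$. So $F\equiv0$, and Lemma \ref{cont}(a) gives $\Omega_0\equiv0$.

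For $\re s>0$, integrate \eqref{GR} over $(0,\infty)$. We get $a_0(s)=\sum_l\widehat y_l(s)N_l$, where $\widehat y_l$ is the Laplace transform of $Y_lq$. Hence
\[
0=\Omega_0=\sum_{i\in I}\widehat y_i(s)\,N_i\wedge\bigwedge_{l\in J}N_l .
\]
The $N_l$ form a basis, so $\widehat y_i=0$ for $i\in I$. Thus $y_I=0$ for $t>0$. The same argument with $\re s<0$ treats $t<0$.
\end{proof}

Together with Lemma \ref{dual}, this proves Theorem \ref{main3}(i).

\begin{proof}[Proof of Theorem \ref{main1}]
If $c_1\ne c_2$, combine Theorem \ref{main3}(i) with Lemma \ref{positive}. If $c_1=c_2$, take $0\ne\psi\in C_c^\infty(0,\eta)$ with $\eta$ small, and set
\[
u=v=\psi(c_1t+x)-\psi(c_1t-x),\qquad w=0 .
\]
Then $\gamma=0$. For $|t|<(L-\eta)/c_1$, this is a nonzero solution of the uncontrolled system that vanishes near $x=L$. Hence $\mathcal R_{\{1,2,3\}}(T)$ is not dense for $T<2L/c_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main3}(iii)]
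The first assertion is Lemma \ref{positive}. It remains to show that, for almost every $\mu$, each eigenfunction with $\omega>0$ has $Y_i\phi\ne0$ for $i=1,2,3$. Let $N_l^0$ denote $N_l$ with the masses set to zero.

We claim that, for $l=1,2,3$, the forms $Y_l,N_l^0,N_4$ are independent on $\cE(\lambda)$ outside a discrete set $\Lambda$ of values of $\lambda$. Write $\mathsf s_j=\kappa_j^{-1}\sinh\kappa_jL$ and $\mathsf c_j=\cosh\kappa_jL$. By \eqref{mode}, up to nonzero row and column factors and a permutation, these three forms take on $\Psi_j$ the values
\[
(\mathsf s_j,\ \mathsf c_j,\ \varrho(z_j)\mathsf c_j),\qquad\varrho(z)=\begin{cases}zD_l/D_3,&l=1,2,\\ z,&l=3.\end{cases}
\]
Suppose the determinant on $\Psi_1,\Psi_3,\Psi_4$ vanishes identically. By Lemma \ref{cont}(b), so does the coefficient of $\mathsf s_1$, which is $\pm\mathsf c_3\mathsf c_4(\varrho(z_3)-\varrho(z_4))$. By Lemma \ref{galois}, $\varrho$ then takes the same value at all four roots. But $\varrho$ is a nonconstant rational function of $z$ of degree at most two. This proves the claim.

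Now let $\phi$ be an eigenfunction with $\omega>0$ and $Y_i\phi=0$, and let $j,l$ be the other two indices in $\{1,2,3\}$. Suppose first that $-\omega^2\notin\Lambda$. Then $\phi$ spans the common kernel of $Y_i,N_i^0,N_4$. This line depends analytically on $\omega$ and does not depend on $\mu$. If $Y_j\phi=0$, then $N_j^0\phi=0$, and $[\phi,\cdot]=0$ becomes
\[
(Y_l\phi)N_l^0-(N_l^0\phi)Y_l+(Y_4\phi)N_4=0\quad\text{on }\cE(-\omega^2).
\]
By the claim, this forces $\phi=0$. So $Y_j\phi\ne0$, and likewise $Y_l\phi\ne0$. Therefore
\[
(\mu_j,\mu_l)=\omega^{-2}\big(N_j^0\phi/Y_j\phi,\ N_l^0\phi/Y_l\phi\big)
\]
lies on a countable union of analytic arcs.

Finally, fix one of the countably many $\omega>0$ with $-\omega^2\in\Lambda$. The masses for which $\omega^2$ is an eigenvalue are zeros of the polynomial $\mu\mapsto\det N|_{\cE(-\omega^2)}$. This polynomial does not vanish at $\mu_1=\mu_2=\mu_3=\sqrt{-1}$. Indeed, if $N\Psi=0$ there, the imaginary part of \eqref{green} with $q=\overline\Psi$ gives $Y_1\Psi=Y_2\Psi=Y_3\Psi=0$. Lemma \ref{positive} then gives $\Psi=0$. So its real zeros form a null set.
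\end{proof}

\section{Optimality of the control times}\label{s4}

Let $R_1\ge R_0$ be different from every $\omega_n$, and let $\sigma>R_1$. Denote by $\Gamma_\pm$ the lines $\re s=\pm\sigma$, oriented upwards, and by $\Gamma_0$ the circle $|s|=R_1$, oriented counterclockwise.

\begin{lemma}\label{contour}
Let $g_1,g_2$ be holomorphic on $|s|\ge R_1$ and $O(|s|^{-n})$ on $|\re s|\le\sigma$, where $n$ exceeds a constant depending only on the beam. Put $Q=g_1Q_1+g_2Q_2$. Then
\begin{equation}\label{qdef}
q(t)=\frac1{2\pi i}\Big(\int_{\Gamma_+}-\int_{\Gamma_-}-\int_{\Gamma_0}\Big)e^{st}Q(s)\,ds
\end{equation}
is a classical free solution. Write $Yq=y^+-y^--y^0$ for the three contributions. If $\tau>0$ and
\[
|Y_lQ(s)|\le C|s|^{-2}e^{-\tau|\re s|}\qquad\text{for }|\re s|\ge\sigma,
\]
then $y^+_l=0$ for $t\le\tau$ and $y_l^-=0$ for $t\ge-\tau$.
\end{lemma}
\begin{proof}
The integrals may be differentiated, by Lemma \ref{dualmodes}(c). Each $e^{st}Q(s)$ satisfies the equations and the conditions at $x=L$. Its boundary data at $x=0$ are holomorphic and decaying in the region $\{|\re s|\le\sigma,\ |s|\ge R_1\}$, which the contour bounds. So they integrate to zero. For the last assertion, move $\Gamma_\pm$ to $\re s=\pm\infty$.
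\end{proof}

To obtain an unobserved solution, we must remove the term $y_I^0$. This requires $|I|$ independent families of delayed signals, and the two wave modes provide them exactly when $|I|\le2$.

\begin{lemma}\label{family}
Let $m=|I|\le2$ and $\eta>0$. There are $m$ combinations of $Q_1,Q_2$, with coefficients holomorphic on $|s|\ge R_0$ and $O(e^{C|s|^{1/2}})$ in vertical strips, with the following property. The $m\times m$ matrix $\mathsf H$ of their traces $Y_i$, $i\in I$, satisfies $\det\mathsf H\not\equiv0$ and
\begin{equation}\label{Hbound}
|\mathsf H(s)|\le\exp\big(-\tfrac12(T_I^*-\eta)|\re s|+C|s|^{1/2}\big),\qquad|\re s|\ge1,\ |s|\ge R_0 .
\end{equation}
\end{lemma}
\begin{proof}
If $m=2$, take $Q_1$ and $Q_2$ themselves. The bound is Lemma \ref{dualmodes}(c). By Lemma \ref{dualmodes}(b) and Jacobi's identity, $\det\mathsf H$ is, up to sign, a $2\times2$ minor of $\mathsf N$ divided by $\det\mathsf N$. It does not vanish identically, by Lemma \ref{cont}(a).

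Let $I=\{i\}$. By Cramer's rule, $Y_iQ_j=M_j/\det\mathsf N$, where $M_j\not\equiv0$ is a cofactor of $\mathsf N$. By Lemma \ref{dualmodes}(b) and (c),
\begin{equation}\label{detN}
|\det\mathsf N|^{-1}\le C|s|^Ce^{-(T_1+T_2)|\re s|/2},\qquad|\re s|\ge1 .
\end{equation}
It is therefore enough to find a nonzero combination of $M_1$ and $M_2$ of small exponential type. With $\xi_j=e^{\kappa_jL}$,
\[
M_2=a_1\xi_1-b_1\xi_1^{-1},\qquad M_1=a_2\xi_2-b_2\xi_2^{-1},\qquad a_j,b_j\in\mathcal O .
\]
The map $s\mapsto-s$ fixes the first two columns of $\mathsf N$ and exchanges the last two, so $M_1,M_2$ are odd. By Lemma \ref{cont}(b), $b_j(s)=a_j(-s)$. Hence none of the $a_j,b_j$ vanishes identically.

Choose positive integers $p_1,p_2$ with $|p_1T_1-p_2T_2|<\eta$. Put $\vartheta=(p_1\kappa_1-p_2\kappa_2)L$ and
\[
G=a_1^{p_1}b_2^{p_2}e^{\vartheta}-b_1^{p_1}a_2^{p_2}e^{-\vartheta}=\frac{(a_1\xi_1^2)^{p_1}b_2^{p_2}-b_1^{p_1}(a_2\xi_2^2)^{p_2}}{\xi_1^{p_1}\xi_2^{p_2}} .
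\]
Modulo $M_1$ and $M_2$ we have $a_j\xi_j^2\equiv b_j$. Thus $G=A_1M_1+A_2M_2$ with $A_1,A_2\in\mathcal O[\xi_1^{\pm1},\xi_2^{\pm1}]$. Also
\[
|G|\le\exp\big(\tfrac12\eta|\re s|+C|s|^{1/2}\big).
\]

If $\vartheta\equiv0$, then $p_1^2z_1\equiv p_2^2z_2$. By Lemma \ref{galois}, also $p_1^2z_2\equiv p_2^2z_1$. This gives $z_1^2\equiv z_2^2$, contrary to \eqref{roots}. So $\vartheta\not\equiv0$, and $G\not\equiv0$ by Lemma \ref{cont}(b). The combination $A_1Q_1+A_2Q_2$ has trace $\mathsf H=G/\det\mathsf N$, and \eqref{Hbound} follows from \eqref{detN}.
\end{proof}

We shall use Birkhoff's theorem \cite{Bi} in the following form. A matrix function that is holomorphic and invertible near a circle centred at $0$ can be written as $\mathsf H_0\,\mathrm{diag}(s^{n_1},\dots,s^{n_m})\,\mathsf H_\infty$ with integers $n_j$. Here $\mathsf H_0$ is holomorphic and invertible on the closed disc, and $\mathsf H_\infty$ is so on the closed exterior, including $\infty$.

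\begin{proof}[Proof of Theorem \ref{main3}(ii)]
Let $\eta=(T^*_I-T)/3$ and take $\mathsf H$ from Lemma \ref{family}. Choose $R_1$ so that, in addition, $\mathsf H$ is holomorphic and invertible near $\Gamma_0$. Factor $\mathsf H$ as above, and let $\Phi$ be the first column of $\mathsf H_\infty^{-1}\mathrm{diag}(s^{-n_j})$. Then $\Phi$ is holomorphic and polynomially bounded on $|s|\ge R_1$. Moreover, $\mathsf H\Phi$ is not identically zero and extends holomorphically to the disc.

Let $\chi\not\equiv0$ be an entire function with
\[
|\chi(s)|\le C\exp\big(\eta|\re s|-|s|^{2/3}\big).
\]
Laplace transforms of Gevrey functions of order less than $3/2$, supported in $(-\eta,\eta)$, give an infinite-dimensional space of such $\chi$.

Combine the $m$ families of Lemma \ref{family} with the coefficients $\chi\Phi$, and apply Lemma \ref{contour} to the resulting $Q$. Its observed trace is $\chi\mathsf H\Phi$. This function extends holomorphically to the disc, so $y^0_I=0$. By \eqref{Hbound}, it satisfies the decay hypothesis of Lemma \ref{contour} with $\tau=T/2$. Hence $y_I=0$ on $[-T/2,T/2]$.

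For $t>0$ we have $y_I=y_I^+$. This function is not identically zero, since $y_I^+$ vanishes for $t\le0$ and is the inverse Laplace transform of $\chi\mathsf H\Phi$. So the linear map $\chi\mapsto y_I$ is injective. After a time translation, $\mathcal N_I(T)/\mathcal N_I$ is infinite-dimensional, and Lemma \ref{dual} completes the proof.
\end{proof}

\section{The cost of fast controls}\label{s5}

In this section $I=\{1,2,3\}$. When $T<T_2$, the constants $c,C$ do not depend on $T$, but the meaning of ``large'' may.

\subsection{The upper bound}

\begin{proposition}\label{quant}
There is $\theta>0$, depending only on the beam, with the following property. Let $0<T<T_2$, let $R$ be large, and put $\ell=6\theta^{-1}(T_2-T)R\log R$. Suppose that a free solution satisfies
\[
\|Z(t)\|_0\le1\quad(|t|\le T/2),\qquad\|y\|_{L^1(-T/2,T/2)}\le e^{-\ell}.
\]
Then, whenever $\omega_n\le R$,
\begin{equation}\label{low}
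|(q(0),\phi_n)|+|(q_t(0),\phi_n)|\le CR^Ce^{-(T_2-T)R}.
\end{equation}
\end{proposition}
\begin{proof}
Let $\Omega=a_0\wedge N_4$ and $F_{jl}=\Omega[\Psi_j,\Psi_l]$. Wedge \eqref{GR} with $N_4$ and integrate from $0$ to $\pm T/2$, with the sign of $\re s$. By \eqref{growth},
\begin{equation}\label{Fbound}
|F_{jl}(s)|\le\big(e^{-T|\re s|/2}+e^{-\ell}\big)\exp\big(\tfrac12(T_j+T_l)|\re s|+C|s|^{1/2}\big),\qquad|s|\ge R_0 .
\end{equation}

\emph{Step 1: all pairs are small at a fixed frequency.} We show that there is $\theta>0$ such that, for all large $\ell$ and all $j,l$,
\begin{equation}\label{core}
|F_{jl}(s)|\le e^{-\theta\ell}\qquad\text{on }|s|=R_0 .
\end{equation}
We may assume $F_{34}\not\equiv0$, by Lemma \ref{cont}(a). Put $r=2\ell/T$. By \eqref{Fbound},
\[
\mathfrak m_{F_{34}}(R_0)\le C,\qquad\mathfrak m_{F_{34}}(r)\le-\tfrac2\pi\ell+C\sqrt r .
\]
By convexity, $\mathfrak m_{F_{34}}(\rho)\le-\ell/4$ for $\rho\in[\sqrt r,2\sqrt r]$ and large $\ell$.

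Let $\varpi:X\to\C$ be the connected Riemann surface of the splitting field of $P(s^2,\cdot)$, with the points over $\infty$ removed. It has at most $24$ sheets. Over $|s|\ge R_0$ it consists of disjoint copies of this region, so $\varpi^{-1}\{|s|<2R_0\}$ is connected. The function $F_{34}$, placed on one of these copies, continues to a holomorphic function $F$ on $X$. By Lemma \ref{galois}, every $F_{jl}(s)$ with $j\ne l$ is a value of $F$ on the fibre over $s$.

Choose $\rho\in[\sqrt r,2\sqrt r]$ such that $F$ has no zero over $|s|=\rho$. On $X_\rho=\varpi^{-1}\{|s|\le\rho\}$ we have $|F|\le e^{C\rho}$, directly from the definition of $\Omega$. So $\varphi=C\rho-\log|F|$ is superharmonic and nonnegative there. Let $h$ be the harmonic function on $X_\rho$ with the same boundary values. Then $0\le h\le\varphi$.

The sum of $h$ over the fibres, with multiplicities, is harmonic in the disc $|s|<\rho$. Its value at $0$ equals its boundary mean, which is at least $-\mathfrak m_{F_{34}}(\rho)\ge\ell/4$. Thus $h\ge\ell/96$ at some point over $0$. Harnack's inequality on the fixed connected surface $\varpi^{-1}\{|s|<2R_0\}$ gives $h\ge c\ell$ over $|s|\le R_0$. Hence $\log|F|\le C\rho-c\ell$ there. Since $\rho=o(\ell)$, this proves \eqref{core} with $\theta=c/2$.

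\emph{Step 2: propagation to high frequencies.} Now take $\ell$ as in the statement, and let $l\in\{3,4\}$. For large $R$ we have $\ell\ge TR$, so \eqref{Fbound} gives
\[
\log|F_{jl}|\le2(T_2-T)R\qquad\text{on }|s|=2R .
\]
Apply Hadamard's three circles theorem between the radii $R_0$ and $2R$. For $R_0\le|s|\le R$, the weight of the inner circle is at least $\log2/\log(2R)\ge1/(2\log R)$. Therefore
\begin{equation}\label{annulus}
\log|F_{jl}(s)|\le2(T_2-T)R-\frac{\theta\ell}{2\log R}=-(T_2-T)R .
\end{equation}

\emph{Step 3: the Fourier coefficients.} Since $N_4\phi_n=0$,
\[
\Omega(\pm i\omega_n)[\phi_n,\Psi_*]=\big(q_t(0)\pm i\omega_nq(0),\phi_n\big)\,N_4\Psi_* ,
\]
and $N_4\Psi_*\ge c$ by Lemma \ref{positive}. Let $R_0\le\omega_n\le R$. Then $\Psi_*$ is $\Psi_3$ or $\Psi_4$. The coordinates of $\phi_n$ in $\C^4$ are $O(\omega_n^2)$, so its coordinates in the basis $(\Psi_j)$ are $O(R^C)$. Thus \eqref{annulus} gives \eqref{low}.

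For $\omega_n<R_0$, write $\Omega(s)=\Omega'(s^2)+s\Omega''(s^2)$, where
\[
\Omega'=(q_t(0),\cdot)\wedge N_4,\qquad\Omega''=(q(0),\cdot)\wedge N_4 .
\]
By \eqref{core} at $\pm s$ and the maximum principle, both entire families are $O(e^{-\theta\ell})$ for $|s|\le R_0$. Evaluating them on $(\phi_n,\Psi_*)$ gives \eqref{low}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main2}(i)]
Fix $T'\in(0,T)$ with $T_2-T'\le2(T_2-T)$. For large $R$, let $\ell$ be given by Proposition \ref{quant} for the time $T'$. We claim that every free solution satisfies
\begin{equation}\label{final}
\|Z(0)\|_{-2}\le Ce^{\ell}\|y\|_{L^2(0,T)}+\frac CR\|Z(T)\|_{-1}.
\end{equation}
Normalize $\|Z(T)\|_{-1}=1$. We may assume $\|y\|_{L^2(0,T)}\le e^{-\ell}$, since otherwise \eqref{final} is immediate.

Let $\psi\ge0$ be smooth, even, supported in $[-1,1]$ and of integral one, and put $\psi_R(t)=R\psi(Rt)$. Convolution in time with $\psi_R$ maps free solutions in $\cH_{-1}$ to free solutions in $\cH_0$, with norm $O(R)$. It multiplies each mode with $\omega_n\le R$ by a factor at least $\cos1$.

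Proposition \ref{quant} therefore applies to $cR^{-1}(\psi_R*Z)(\cdot+T/2)$. It shows that the $O(R)$ modes with $\omega_n\le R$ contribute at most $1/R$ to $\|Z(T/2)\|_{-2}$, for large $R$. The other modes contribute at most $C/R$. This proves \eqref{final}. Take $R=C/\delta$ and use Lemma \ref{dual}.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of the lower bound in Theorem \ref{main2}(i)]
Fix $R_1$ and $\sigma$ as in Section \ref{s4}, independently of $T$. Let $\eta=(T_2-T)/4$ and, for large $n$,
\[
\chi_n(s)=\frac{\sinh^{2n}(\eta s/n)}{(\eta s/n)^n}.
\]
Both $|\sinh\zeta|$ and $|\zeta^{-1}\sinh\zeta|$ are at most $\cosh(\re\zeta)$. Hence
\begin{equation}\label{chi}
|\chi_n(s)|\le2\min\Big\{1,\Big(\frac n{\eta|s|}\Big)^n\Big\}\quad(|\re s|\le\sigma),\qquad|\chi_n|\le(C/n)^n\quad\text{on }\Gamma_0 .
\end{equation}
Also $|\chi_n(s)|\le(n/(\eta|s|))^ne^{2\eta|\re s|}$ everywhere. Let $Z$ be the free solution \eqref{qdef} with $Q=\chi_nQ_2$. By Lemma \ref{dualmodes}(c), Lemma \ref{contour} applies with $\tau=T_2/2-2\eta=T/2$. So $Yq=-y^0$ on $[-T/2,T/2]$, and
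\begin{equation}\label{small}
\|y\|_{L^2(-T/2,T/2)}\le C(C/n)^n .
\end{equation}

Next we bound $Z$ from below. We have $y^+=0$ for $t<0$ and $y^+=Yq+y^0$ for $t>0$. Taking Laplace transforms on $\re s=\sigma$ gives
\[
|\chi_n(s)|\,|YQ_2(s)|\le C\|Z(0)\|_0+C(C/n)^n .
\]
On this line, $|YQ_2|\ge|N\Psi_2|^{-1}\ge e^{-C|s|^{1/2}}$, by Lemma \ref{dualmodes}(b) and \eqref{growth}. At $s=\sigma+i\pi n/(2\eta)$ we have $|\chi_n(s)|\ge2^{-n}$. Hence $\|Z(0)\|_0\ge3^{-n}$ for large $n$.

Let $p$ be an even integer in $[n/3,n/2]$. Applying $1+A=1-\partial_t^2$ to \eqref{qdef} multiplies the integrand by $1-s^2$. By \eqref{chi} and Lemma \ref{dualmodes}(c),
\[
\|Z(0)\|_p\le C\,2^{p/2}(n/\eta)^{p+C}\le(2n/\eta)^p
\]
for large $n$. Since $r\mapsto\log\|Z(0)\|_r$ is convex,
\[
\frac{\|Z(0)\|_{-1}}{\|Z(0)\|_{-2}}\le\frac{\|Z(0)\|_{0}}{\|Z(0)\|_{-1}}\le\Big(\frac{\|Z(0)\|_p}{\|Z(0)\|_0}\Big)^{1/p}\le\frac{54\,n}{\eta}.
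\]
In particular, $\|Z(0)\|_{-2}\ge4^{-n}$ for large $n$.

Insert $Z(\cdot-T/2)$ in \eqref{obs}. If $\delta\le c\eta/n$, the last term there is absorbed by the left-hand side. Then \eqref{small} gives $K_T(\delta)\ge n^{n/2}$ for large $n$. Take $n=\lfloor c\eta/\delta\rfloor$.
\end{proof}

\subsection{Null controllability in large time}
This part follows the classical multiplier and compactness--uniqueness scheme, as in \cite{OH}.

\begin{proof}[Proof of Theorem \ref{main2}(ii)]
Let $Z$ be a smooth real free solution. Put
\[
\mathcal K(Z)=\sup_{0\le t\le T}\|q(t)\|_{H^{3/4}\times H^{3/4}\times H^{7/4}} .
\]
This is a compact seminorm on $\cH_0$, and it bounds $|y|$, $\|w_x\|_\infty$ and $\|\gamma\|_\infty$. Let $J_T=(T_2/2,\,T-T_2/2)$.

We have $(\partial_t\mp c_1\partial_x)(u_t\pm c_1u_x)=k\gamma/m_1$ and $e_1u_x(L,t)=-\mu_1y_1''(t)$. For $t\in J_T$, both characteristics through $(x,t)$ reach $x=L$ at times in $(0,T)$. The same holds for $v$. So, for $t\in J_T$,
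\[
\|(u_t,u_x,v_t,v_x)(t)\|_{L^2}\le C\|y\|_{H^2(0,T)}+C\mathcal K(Z).
\]
Multiplying the third equation by $xw_x$ and integrating gives
\begin{multline*}
\frac12\int_{J_T}\!\int_0^L(m_3w_t^2+3e_3w_{xx}^2)=L\int_{J_T}\Big(\frac{m_3}2w_t^2-e_3w_{xxx}w_x\Big)(L,t)\,dt\\
-m_3\Big[\int_0^Lxw_tw_x\Big]_{\partial J_T}+\alpha k\int_{J_T}\!\int_0^Lx\gamma_xw_x .
\end{multline*}
Here $e_3w_{xxx}(L,t)=\mu_3y_3''+\alpha k\gamma(L,t)$. So the right-hand side is at most $C\|y\|_{H^2}^2+C\|Z(0)\|_0\,\mathcal K(Z)$. Altogether,
\[
\|Z(0)\|_0\le C\|y\|_{H^2(0,T)}+C\mathcal K(Z).
\]
Apply this to $(1+A)^{-1}Z$, whose trace $\widetilde y$ satisfies $\widetilde y-\widetilde y\,''=y$. By density, every free solution satisfies
\[
\|Z(0)\|_{-2}\le C\|y\|_{L^2(0,T)}+C\mathcal K\big((1+A)^{-1}Z\big).
\]
If the compact term could not be dropped, a normalized sequence would converge in $\cH_{-2}$ to a nonzero solution whose trace vanishes on $(0,T)$ as a distribution. Mollifying it in time would contradict Proposition \ref{uc} and Lemma \ref{positive}. Thus \eqref{obs} holds with $\delta=0$.
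\end{proof}

\section{Conclusion}\label{s6}
For system \eqref{sys} with unequal wave speeds, the slowest wave governs null controllability with three forces, but it does not govern approximate controllability. With three, two and one forces, the minimal times for the latter are $0$, $T_1$ and $T_1+T_2$, modulo hidden modes. Below $T_2$, the logarithm of the cost with three forces is of order $(T_2-T)\delta^{-1}\log(1/\delta)$ as $\delta\to0$.

We have not treated the critical times themselves, nor the cost with fewer than three forces. The argument also depends on an algebraic dispersion relation. It would be interesting to know whether approximate controllability in small time persists for variable coefficients.

\begin{thebibliography}{99}
\bibitem{AS} K. Ammari and M. Sini, \emph{Boundary control of longitudinal vibrations in composite beams with localized shear connectors}, arXiv:2611.40778 (2026).
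\bibitem{B} G. J. Bautista, R. de A. Capistrano-Filho, B. Chentouf, O. Sierra Fonseca and J. L\'imaco, \emph{Studies on the Rao--Nakra sandwich beam: well-posedness, dynamics, and controllability}, arXiv preprint, December 2025.
\bibitem{BBI} M. I. Belishev, A. S. Blagovestchenskii and S. A. Ivanov, \emph{The two-velocity dynamical system: boundary control of waves and inverse problems}, Wave Motion 25 (1997), 83--107.
\bibitem{Bi} G. D. Birkhoff, \emph{A theorem on matrices of analytic functions}, Math. Ann. 74 (1913), 122--133.
\bibitem{F} A. S. Fokas, \emph{A unified transform method for solving linear and certain nonlinear PDEs}, Proc. Roy. Soc. London Ser. A 453 (1997), 1411--1443.
\bibitem{HR1} S. W. Hansen and R. Rajaram, \emph{Riesz basis property and related results for a Rao--Nakra sandwich beam}, Discrete Contin. Dyn. Syst., suppl. (2005), 365--375.
\bibitem{HR2} S. W. Hansen and R. Rajaram, \emph{Simultaneous boundary control of a Rao--Nakra sandwich beam}, Proc. 44th IEEE Conference on Decision and Control, 2005.
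\bibitem{HO} L. Hu and G. Olive, \emph{Minimal time for the exact controllability of one-dimensional first-order linear hyperbolic systems by one-sided boundary controls}, J. Math. Pures Appl. 148 (2021), 24--74.
\bibitem{J} F. John, \emph{Non-admissible data for differential equations with constant coefficients}, Comm. Pure Appl. Math. 10 (1957), 391--398.
\bibitem{LL} C. Laurent and M. L\'eautaud, \emph{Quantitative unique continuation for operators with partially analytic coefficients. Application to approximate control for waves}, J. Eur. Math. Soc. 21 (2019), 957--1069.
\bibitem{Le} G. Lebeau, \emph{Contr\^ole analytique I: estimations a priori}, Duke Math. J. 68 (1992), 1--30.
\bibitem{LPT} H. Lhachemi, C. Prieur and E. Tr\'elat, \emph{Controllability of wave-heat and heat-wave cascades}, arXiv:2601.18212 (2026).
\bibitem{OH} A. \"O. \"Ozer and S. W. Hansen, \emph{Exact boundary controllability results for a multilayer Rao--Nakra sandwich beam}, SIAM J. Control Optim. 52 (2014), 1314--1337.
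\bibitem{Ra} R. Rajaram, \emph{Exact boundary controllability results for a Rao--Nakra sandwich beam}, Systems Control Lett. 56 (2007), 558--567.
\bibitem{RN} Y. V. K. S. Rao and B. C. Nakra, \emph{Vibrations of unsymmetrical sandwich beams and plates with viscoelastic cores}, J. Sound Vibration 34 (1974), 309--326.
\bibitem{Ro} L. Robbiano, \emph{Fonction de co\^ut et contr\^ole des solutions des \'equations hyperboliques}, Asymptotic Anal. 10 (1995), 95--115.
\end{thebibliography}

\end{document}
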